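# Generative Social Choice Without an Optimal Generator

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative social choice guarantees proportional representation against every possible statement, provided that a language model finds optimal statements on demand. This assumption cannot be checked. What can be checked is an *objection*: a proposal that sufficiently many participants prefer to the current slate. We ask what a democratic process can guarantee when adversarially chosen objections are its only source of statements.

Our main result is a deterministic process that, for a budget $k$ and utilities with $L$ levels, faces only $\mathrm{poly}(k,L)$ objections supported by ten times their proportional share of participants. It allows arbitrary monotone preferences and statement costs, and the bound is independent of the numbers of participants and statements. By contrast, exact balanced justified representation requires $\binom{k+L}{k}^{\Theta(1)}$ rounds, and reaching it is PLS-complete even when the objector's code is known. If constituencies must have equal size, no constant-factor approximation can be reached in polynomially many rounds.

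## 1 Introduction

A voting rule earns its legitimacy in part through what it guarantees. When the alternatives are listed on a ballot, these guarantees are theorems about the votes cast. When the alternatives are all possible texts, they also depend on whoever searches for good texts.

*Generative social choice*, introduced by Fish et al. [2023], delegates this search to a large language model (LLM). Their process selects $k$ statements satisfying *balanced justified representation* (BJR) with respect to the entire universe of statements. It does so by asking, $k$ times, for a statement that is optimal for a group of participants.

### 1.1 From Optimal Statements to Objections

As Fish et al. point out, there is no ground truth against which such an answer can be compared. The same holds if the answer need only be approximately optimal. For high-stakes decisions, they therefore suggest a safeguard: participants propose statements of their own, these are put to a vote, and the process may be repeated if one of them exposes a violation.

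This safeguard could replace the optimality assumption altogether. An objection can be verified by counting its supporters, so it does not matter whether it came from a participant, a biased LLM, or a manipulated one. If the loop stops, it leaves a slate that none of them could refute.

The difficulty is getting the loop to stop. To answer one objection, a process must generally remove other statements, which invites new objections. Each objection may improve only slightly on the slate, and objectors may withhold their best ideas, or have them only after seeing a draft. *Which representation guarantees can be reached after few objections, however these are chosen?*

### 1.2 Our Results

Let utilities take $L$ possible values. For exact BJR, a simple repair process stops after fewer than $\binom{k+L}{k}$ objections, and every process needs $\binom{k+L}{k}^{\Omega(1)}$ (Section 3.1). Knowing the objector's code does not remove the obstacle, as the resulting search problem is PLS-complete.

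There are two natural ways to relax BJR: one can demand more supporters for an objection, or allow constituencies of unequal size. Neither relaxation suffices alone (Sections 3.1 and 3.2). Together they do.

| Supporters needed | Constituency size | Number of objections |
|---|---|---|
| $n/k$ | equal, or unrestricted | $\binom{k+L}{k}^{\Theta(1)}$ |
| $cn/k$, any constant $c$ | equal | $k^{\Omega(\log k)}$ when $L=k$ |
| $20n/k$ | at most $\lceil 2n/k\rceil$ | $(kL)^{O(1)}$ |

The last row follows from our main theorem, which is much more general (Section 3.3). **For arbitrary monotone preferences over sets of statements with costs, the 10-approximate core can be reached after $(kL)^{O(1)}$ arbitrary objections.** The theorem needs no assumption on the generator, no bound on VC dimension, and no comparison of utilities across agents. In algorithmic terms, it reduces finding an approximately core-stable outcome to auditing one.

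### 1.3 Related Work

Boehmer et al. [2025] extend generative social choice to costs and approximate queries. Their guarantee depends on how close the generator comes to the optimum. Chooi et al. [2026] select a single statement using samples from a distribution over statements.

The closest model is that of Connor [2026], who builds on the trial-and-error framework of Bei et al. [2013]. For approval ballots, Connor reaches PJR+ after $k$ violations and EJR+ after $O(k^2\log k)$. There, the candidates are known and the ballots are hidden. Here, the statements are hidden and can be rated once they appear. Connor's upper bounds rely on retaining every returned candidate or on the PAV potential, and neither argument is available for general preferences. Kraiczy and Elkind [2024] prove a superpolynomial lower bound for local search PAV; our lower bounds apply to all processes.

For monotone preferences, Jiang et al. [2020] show that the 32-approximate core is nonempty and that no factor below 2 can be guaranteed. Charikar et al. [2025] obtain 9.82 for rankings with unit costs. Song and Nguyen [2026] prove existence with factor 6.24 in general, and achieve 11.6 in time polynomial in an explicit list of all deviations. Our process does not need this list. When a list is given, it improves 11.6 to 10, in time polynomial in $n$, $k$, and the length of the list.

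We borrow three ideas. Recursing on the agents left uncovered by a rounding step is due to Jiang et al., and our constant comes from a trade-off similar to that of Charikar et al. Comparing adjacent time windows at many scales appears in work on predicting adversarial sequences [Drucker, 2013; Qiao and Valiant, 2019]. The factor two in Lemma 7 is the loss from averaging dependent p-values [Rüschendorf, 1982; Vovk and Wang, 2020].

## 2 Model

There is a set $N$ of $n$ agents and a possibly infinite universe $\mathcal U$ of statements. Utilities lie in $\{0,\dots,L-1\}$, where $L\ge2$.

### 2.1 Representation Axioms

In the setting of Fish et al., agent $i$ has utility $u_i(\alpha)$ for statement $\alpha$. A *slate* consists of $k$ seats, each holding a statement, with repetitions allowed. A matching $\omega$ of agents to seats is *balanced* if each seat receives $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$ agents.

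A **$c$-violation** is a statement $\alpha$ and a threshold $\theta$ such that at least $cn/k$ agents satisfy
$$u_i(\alpha)\ge\theta>u_i(\omega(i)).$$
BJR asks for a balanced matching without a 1-violation.

Our main theorem concerns a broader setting. Each statement has a cost $w(\alpha)\ge1$, costs add over sets, and a slate is a set of cost at most $k$. Utilities are defined on finite sets and are monotone under inclusion. A **$c$-objection** to a slate $W$ is a nonempty finite set $A$ such that
$$|\{i:u_i(A)>u_i(W)\}|\ \ge\ c\,w(A)\,n/k.$$
A slate without one is in the *$c$-approximate core*.

### 2.2 Critics

In each round, the process publishes a slate, together with a matching in the BJR setting. A *critic* then supplies a violation or objection of the required strength, or concedes. The critic may be adaptive and computationally unbounded.

The process may use only statements that the critic has supplied, plus a default statement of utility zero. It can obtain exact utilities for what it has seen, by a vote or by discriminative queries. We measure the number of rounds in which the critic can avoid conceding.

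## 3 Guarantees with Arbitrary Objections

The proofs appear in the appendix.

### 3.1 Exact Representation

We start with a direct implementation of the safeguard.

> **Process 1: Repair.** Maintain a balanced matching with fixed seat sizes, and thresholds $\theta_1\ge\dots\ge\theta_k$, initially zero. On a violation $(\alpha,\theta)$:
> 1. Find the first seat $j$ with $\theta_j<\theta$.
> 2. Put $\alpha$ on seat $j$, fill the seat with agents witnessing the violation, and set $\theta_j\leftarrow\theta$.
> 3. Distribute the remaining agents of seats $j,\dots,k$ among the later seats, and reset those seats' thresholds to zero.

**Proposition 1.** *Process 1 faces at most $\binom{k+L-1}{k}-1$ violations.*

Discarding all later seats looks wasteful, but no process improves on this bound by more than a constant in the exponent.

**Theorem 2.** *Let $0\le\varepsilon\le1$ and $k^*=\min\{k,\lfloor1/\varepsilon\rfloor\}$, with $k^*=k$ if $\varepsilon=0$. If $k^*$ and $L$ exceed an absolute constant, there are an instance and a critic that supply every process with $(1+\varepsilon)$-violations for $\binom{k^*+L}{L}^{\Omega(1)}$ rounds. This holds even for randomized processes with unrestricted matchings.*

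The construction makes the slate behave like a counter. Seating a better statement changes which agents remain to be represented, so that the statements found for the previous remainder no longer fit together.

One might hope to do better when the critic is a known program, such as an LLM with public weights. The next result rules out a general method unless every polynomial local search problem [Johnson et al., 1988] is solvable in polynomial time.

**Theorem 3.** *The following problem is PLS-complete. Given $n,k,L$ in unary, a circuit computing utilities for bit-string statements, and a circuit computing a critic, find a slate and a balanced matching for which the critic does not output a 1-violation.*

### 3.2 Equal Constituencies

Demanding more supporters does not restore efficiency as long as the matching must be balanced.

**Theorem 4.** *Let $c,h\ge1$ be integers with $k\ge(8c)^h$. There are an instance and a critic that supply $c$-violations for $\binom{L+h-2}{h}-1$ rounds against every process that uses balanced matchings.*

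For $L=k$, this is superpolynomial whenever $c=k^{o(1)}$.

### 3.3 A Process with Polynomially Many Rounds

We now state the main result.

**Theorem 5.** *For arbitrary monotone utilities and costs, there is a deterministic process that faces at most $(kL)^{O(1)}$ 10-objections. Its running time is polynomial in $n$, $k$, $L$, and the encoding length of the objections.*

**Corollary 6.** *For each $0<\xi<1$, there is a process in the BJR setting that assigns at most $\lceil n/((1-\xi)k)\rceil$ agents to each seat and faces at most $(kL)^{O(1)}$ $(10/\xi)$-violations.*

The theorem also applies beyond bounded rating scales.

- If utilities lie in $\{0\}\cup[1,M]$ and supporters must gain a factor $1+\varepsilon$, geometric rounding gives $L=O(1+\varepsilon^{-1}\log M)$.
- If preferences are ordinal and deviations come from a list of length $m$, let $u_i(W)$ count the listed deviations that $i$ does not strictly prefer to $W$. Then $L=m+1$.

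**Stabilizers.** We treat each objection as an indivisible *item*, with a cost of at least 1 and a utility for each agent. An agent values a set of items at its best member, and the empty set at zero.

A *$(q,c)$-stabilizer* for $n\ge1$ agents maintains a set of previously received items of total cost at most $c/q$. Each new item $\alpha$ is promised to be strictly preferred to the current set by at least $q\,w(\alpha)\,n$ agents. Let $R(q,c,L)$ be the least bound on the number of received items that a stabilizer can guarantee, over all populations. Note that $R=0$ when $q>1$. Our goal is to bound $R(10/k,10,L)$.

**Replaying old objections.** Number a list of items from zero, and let their costs be $w_0,w_1,\dots$. The binary expansion of $t\ge1$ partitions $\{0,\dots,t-1\}$ into consecutive blocks whose lengths are distinct, decreasing powers of two. If there are $r$ blocks and $s$ lies in block $J$, define
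$$\lambda_t(s)=\frac1{r\,w(J)},\qquad\text{where }w(J)=\sum_{s'\in J}w_{s'}.$$
Then $\sum_s\lambda_t(s)w_s=1$: one unit of budget is spread equally over the time scales. Set $\lambda_0=0$.

The next lemma says that, for any single agent, new items rarely beat the top of this distribution.

**Lemma 7.** *There is an absolute constant $a$ with the following property. For each integer $B\ge2$ and each $0<\rho\le1/2$, there is a $T=T(B,\rho)\le(B/\rho)^a$ such that, for all costs $w_0,\dots,w_{T-1}\in[1,1/\rho]$ and scores $f(0),\dots,f(T-1)\in\{0,\dots,B-1\}$,*
$$\Big|\Big\{t<T:\sum_{s<t:\,f(s)\ge f(t)}\lambda_t(s)<\rho\Big\}\Big|\ <\ 2.01\,\rho\sum_{t<T}w_t .$$

**Layers.** A *layer* with parameters $(B,\rho,x_0)$ stores a list of $t$ items, to which each agent $i$ gives scores $f_i(s)\in\{0,\dots,B-1\}$. Her *target* $\tau_i$ is the largest $\ell\ge1$ with $\sum_{s:f_i(s)\ge\ell}\lambda_t(s)\ge\rho$, or zero if there is none. An item *covers* her if its score is at least $\tau_i$.

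Starting from the agents with positive targets, the layer repeatedly selects an item that covers the most uncovered agents per unit of cost. It stops when it has spent at least $x_0/\rho$ or has covered them all. We write $Z$ for the agents left uncovered.

The critic can concentrate on $Z$, so we protect these agents with another stabilizer, called a *helper*. Done naively, this multiplies the number of rounds by $L^{\Theta(1)}$ at each of unboundedly many levels of recursion.

To avoid this, we write utilities with $C$ digits in base $B$ and use one layer per digit. Helpers for low digits restart often but see few utility levels. Helpers for high digits see many levels but restart rarely. Since their round counts add, one level of recursion increases the exponent of $L$ by only $O(1/C)$.

Write $[z]_m$ for $z$ clipped to the interval $[0,m-1]$.

> **Process 2: Replay by digits.** The parameters are $q\le1$, $c$, $x_0>0$, and integers $B\ge2$, $C\ge1$ with $L\le B^C$. Set $\rho=0.35\,q/C$ and $y=0.2965$.
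>
> Maintain layers $C,\dots,1$, initially empty. With $\tau_i^j$ denoting the targets in layer $j$, define
> $$\varphi_i^C=0,\qquad \varphi_i^{j-1}=\varphi_i^j+\tau_i^jB^{j-1}.$$
> Layer $j$ uses the scores $\big[\lfloor(u_i(\alpha)-\varphi_i^j)/B^{j-1}\rfloor\big]_B$.
>
> If its uncovered set $Z_j$ is nonempty, helper $j$ runs on $Z_j$ with utilities $[u_i(\alpha)-\varphi_i^j]_{B^j}$ and parameter $q'=yqn/(C|Z_j|)$. Its budget is $c/(qC)$ minus the spending of layer $j$.
>
> Propose all items selected by the layers and helpers. On receiving $\alpha$:
> 1. If $\alpha$ meets the promise of some helper, pass it to one such helper.
> 2. Otherwise, find a layer $j$ in which at least $2.01\rho\,w(\alpha)n$ agents score $\alpha$ above their targets. Append $\alpha$ to its list and recompute its selection. Empty the layers below $j$, and restart helpers $1,\dots,j$.

**Lemma 8.** *Suppose that $c/C^2\ge1+x_0/0.35$. Then Process 2 is a $(q,c)$-stabilizer, and*
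$$1+R(q,c,B^C)\ \le\ \sum_{j=1}^C\Big(\frac{3BC}{q}\Big)^{a(C-j+1)}\sup_{(q',c')}\big(1+R(q',c',B^j)\big).\tag{1}$$
*The supremum ranges over the pairs that satisfy, for some $x\in[x_0,x_0+0.35]$,*
$$q'\ge\frac{ye^xq}{C},\qquad c'\ge ye^x\Big(\frac c{C^2}-\frac x{0.35}\Big).\tag{2}$$

To prove Theorem 5, we let $C$ grow quadratically with the depth of recursion, so that the increases in the exponent are summable. We then group objections into bundles to make the dependence on $k$ polynomial. Finally, a constant number of outer layers brings the factor down to 10.

## 4 Discussion

A representation guarantee need not rest on trust in the generator. Theorem 5 gives a process that ends, after polynomially many rounds, with a slate that the available critics cannot refute. Better critics make this conclusion stronger without affecting the bound on the number of rounds. Exact BJR does not permit such a process.

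These are results about what is possible in principle. The exponent in our proof of Theorem 5 is enormous, and for a short slate on a seven-point scale, Process 1 is the better choice. We also assume that ratings are exact and do not change over time.

Two questions remain open. Can a constant factor be reached with nearly linearly many objections? And, with unrestricted matchings, do polynomially many $(1+\varepsilon)$-violations suffice for each fixed $\varepsilon>0$? Theorem 2 shows that the exponent would have to be $\Omega(1/\varepsilon)$.

## A Deferred Proofs: Upper Bounds

### Proof of Proposition 1

Every agent on seat $j$ has utility at least $\theta_j$ for it. The witnesses of a violation at threshold $\theta$ therefore sit on seats with $\theta_j<\theta$. There are at least $\lceil n/k\rceil$ witnesses, so the update is possible and preserves this invariant.

Each update increases $(\theta_1,\dots,\theta_k)$ lexicographically, and there are $\binom{k+L-1}{k}$ nonincreasing sequences. ∎

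### Proof of Lemma 7

Put $\sigma=1.004\rho$, $\eta=10^{-4}$, and $T=2^H$, with $H$ chosen below. Let $I_j(t)$ be the dyadic block of length $2^j$ containing $t$. For $1\le j\le H$, let $b_j(t)$ indicate that $t$ lies in the right half of $I_j(t)$. The blocks defining $\lambda_t$ are exactly the left halves of those $I_j(t)$ with $b_j(t)=1$.

For each score $\ell$, let $A_\ell=\{s:f(s)\ge\ell\}$ and
$$m_j^\ell(t)=\min\Big\{\frac{|A_\ell\cap I_j(t)|}{w(I_j(t))},\ 2\sigma\Big\}.$$

**Step 1: Few times rank near the top of their own blocks.** Order a block $I$ of length $2^j$ by decreasing score. Its $r$th element $t$ has $|A_{f(t)}\cap I|\ge r$. Hence
$$\sum_{t\in I}\big(2\sigma-m_j^{f(t)}(t)\big)\le\sum_{r\ge1}\Big(2\sigma-\frac r{w(I)}\Big)^+\le2\sigma^2w(I).$$
Sum over blocks and average over $j$. By Markov's inequality, all but at most $2\sigma\sum_tw_t$ times satisfy
$$\sum_{j=1}^Hm_j^{f(t)}(t)>\sigma H.\tag{3}$$

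**Step 2: Most blocks resemble their halves.** Draw $t$ uniformly, revealing the independent fair bits $b_H,\dots,b_1$ in this order.

For a function $g$ with values in $[0,1/\rho]$, let $X_j$ be its average on $I_j(t)$. The averages on the two halves are $(1\pm\Delta)X_j$ for some $\Delta\in[0,1]$, where we take $\Delta=0$ if $X_j=0$. Call scale $j$ *uneven for $g$* if $\Delta>\eta$. Since
$$\tfrac12\big(\sqrt{1+\Delta}+\sqrt{1-\Delta}\big)\le e^{-\Delta^2/8},$$
the quantity $\sqrt{X_j}\,e^{\eta^2U_j/8}$ is a supermartingale as $j$ decreases, where $U_j$ counts the uneven scales above $j$. As $X_0=g(t)$,
$$\Pr[g(t)\ge1\text{ and }U_0>\eta H]\le\rho^{-1/2}e^{-\eta^3H/8}.$$
Apply this to $g=w$ and to the $B$ indicator functions of the sets $A_\ell$.

For fixed $\ell$, the value $m_j^\ell$ is determined before $b_j$ is revealed. By the Azuma–Hoeffding inequality, each of the $B+1$ inequalities
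$$\sum_jb_j\le(\tfrac12+\eta)H,\qquad \sum_j(b_j-\tfrac12)\,m_j^\ell\ge-\eta\sigma H$$
fails with probability at most $e^{-\eta^2H/2}$.

Choose $H=O(\log(B/\rho))$ so that the $2B+2$ exceptional events have total probability at most $0.001\rho$.

**Step 3: Conclusion.** Suppose that $t$ is not exceptional and satisfies (3), and put $\ell=f(t)$. Then $\sum_jb_jm_j^\ell\ge(\frac12-\eta)\sigma H$.

Since $t\in A_\ell$ and $w_t\ge1$, at most $2\eta H$ scales are uneven for $w$ or for the indicator of $A_\ell$. They contribute at most $4\eta\sigma H$ to this sum. At every other scale, the left half $J$ satisfies $|A_\ell\cap J|/w(J)\ge\frac{1-\eta}{1+\eta}m_j^\ell$. Consequently,
$$\sum_{s<t:\,f(s)\ge\ell}\lambda_t(s)\ \ge\ \frac{1-\eta}{1+\eta}\cdot\frac{1/2-5\eta}{1/2+\eta}\cdot\sigma\ >\ \rho.$$
The number of remaining times is at most $2.008\rho\sum_tw_t+0.001\rho T<2.01\rho\sum_tw_t$. ∎

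### Proof of Lemma 8

Every received item has cost at most $1/q$, so $\rho\,w(\alpha)\le0.35$.

**Step 1: Budget.** Consider a layer whose current uncovered set is $Z$. By the definition of the targets,
$$\sum_s\lambda_t(s)\,|\{i\in Z:s\text{ covers }i\}|\ge\rho|Z|=\sum_s\lambda_t(s)\,\rho w_s|Z|.$$
The greedily selected item $s$ therefore shrinks $Z$ by a factor of at most $1-\rho w_s\le e^{-\rho w_s}$. On termination, there is an $x\in[x_0,x_0+0.35]$ such that the layer has spent at most $x/\rho$ and $|Z|\le e^{-x}n$.

Its helper thus has $q'\ge ye^xq/C$ and a budget of at least
$$\frac c{qC}-\frac x\rho=\frac Cq\Big(\frac c{C^2}-\frac x{0.35}\Big)\ge0.$$
The helper's parameter $c'$ is $q'$ times its budget, which gives (2). The total cost is at most $c/q$.

**Step 2: Every item can be routed.** Let $i$ prefer $\alpha$ to the current set, which she values at $v<u_i(\alpha)$. There are two cases.

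*Case $v<\varphi_i^0$.* Choose $j$ with $\varphi_i^j\le v<\varphi_i^{j-1}$. Then $\tau_i^j>0$. Any item covering $i$ in layer $j$ has utility at least $\varphi_i^{j-1}$, so $i\in Z_j$. Moreover, $0\le v-\varphi_i^j<B^j-1$. In the clipped utilities, she thus values the helper's set at no more than $v-\varphi_i^j$, and values $\alpha$ strictly more. Assign her to helper $j$.

*Case $v\ge\varphi_i^0$.* Now $u_i(\alpha)\ge\varphi_i^0+B^0$ and $u_i(\alpha)<\varphi_i^C+B^C$. So, for some $j$,
$$\varphi_i^{j-1}+B^{j-1}\le u_i(\alpha)<\varphi_i^j+B^j.$$
Equivalently, $\tau_i^j+1\le(u_i(\alpha)-\varphi_i^j)/B^{j-1}<B$. Her score in layer $j$ therefore exceeds her target. Assign her to layer $j$.

We have assigned at least $q\,w(\alpha)n$ agents, and $q=C(2.01\rho+yq/C)$. Hence some helper is assigned at least $(yq/C)w(\alpha)n=q'w(\alpha)|Z_j|$ agents, or some layer is assigned at least $2.01\rho\,w(\alpha)n$. One of the two rules applies.

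**Step 3: Counting.** Let $T=T(B,\rho)\le(3BC/q)^a$. The score functions of layer $j$ depend only on higher layers, so they stay fixed until layer $j$ is emptied.

Suppose that its list reached length $T$. By averaging, some agent would have scored at least $2.01\rho\sum_tw_t$ of these items above her target at their arrival. Each such time belongs to the set counted in Lemma 7, a contradiction. All lists thus have length less than $T$.

The vector of list lengths of layers $C,\dots,j$ increases lexicographically whenever one of these layers changes. So layer $j$ receives at most $T^{C-j+1}-1$ items in total, and helper $j$ is started at most $T^{C-j+1}$ times. Between restarts, a helper's population, utilities, and parameters are fixed. Summing over $j$ gives (1). ∎

### Proof of Theorem 5

We show that $R(q,10,L)\le(L/q)^{O(1)}$ for $0<q\le1$.

**Step 1: A logarithmic factor.** Apply Lemma 8 with $C=1$, $B=L$, $x_0=\ln(4/q)$, and $c=4x_0$. Then $q'\ge4y>1$, so the helper receives nothing. Thus
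$$1+R\big(q,\,4\ln(4/q),\,L\big)\le(3L/q)^a.\tag{4}$$

**Step 2: A constant factor with polynomial dependence on $L$.** For integers $d\ge5$, let
$$F_d(L)=1+\sup\{R(\tilde q,\tilde c,L):\ \tilde q\ge2^{d-5}q,\ \tilde c\ge20d^6\}.$$
For $D=6+\lfloor\log_2(1/q)\rfloor$, we have $F_D=1$.

For $d<D$ and $\tilde q\le1$, apply Lemma 8 to $(\tilde q,\tilde c)$ with
$$C=d^2,\qquad B=\lceil L^{1/C}\rceil,\qquad x_0=\ln(16C^2).$$
For every $x\in[x_0,x_0+0.35]$, we have $ye^x\ge4C^2$ and $x/0.35\le5C$. The hypothesis of the lemma therefore holds, and (2) yields
$$q'\ge2\tilde q,\qquad c'\ge4(\tilde c-5C^3)\ge60d^6\ge20(d+1)^6.$$
The helpers are thus bounded by $F_{d+1}$.

Suppose that $F_{d+1}(L')\le M_{d+1}(L')^{a_{d+1}}$ for all $L'\ge2$, where $a\le a_{d+1}\le2a$. We have $a(C-j+1)+ja_{d+1}\le a+Ca_{d+1}$ and $B\le2L^{1/C}$. Hence (1) gives
$$F_d(L)\le C\,(3C/q)^{aC}\,2^{3aC}M_{d+1}\cdot L^{a_{d+1}+a/d^2}.$$
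Start from $a_D=a$ and $M_D=1$. Since $\sum_{d\ge5}d^{-2}<1$, all exponents stay below $2a$. Also $\ln M_5=O\big(\sum_{d<D}d^2\log(d/q)\big)$. With $c_0=20\cdot5^6$, we conclude that
$$1+R(q,c_0,L)\le L^{2a}\exp\big(O(\log^4(4/q))\big).\tag{5}$$

**Step 3: Polynomial dependence on $q$.** Let $\Lambda=\ln(4/q)$, $\gamma=1/(2\Lambda)$, and $b=2\gamma/q$.

Run an *outer* $(\gamma,c_0)$-stabilizer from Step 2 whose items are bundles $A$ of original items. A bundle has the utility of its best member and the declared cost $\max\{1,w(A)/b\}$. The true cost of the outer set is at most $bc_0/\gamma=2c_0/q$.

To assemble the next bundle, start with $A=\emptyset$. Let $S$ be the set of agents who strictly prefer $A$ to the outer set. While $0<|S|<\gamma n$, run an *inner* stabilizer from Step 1 on $S$, with parameter $q\Lambda$ in place of $q$. It holds nothing if $q\Lambda>1$, and otherwise costs at most
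$$\frac{4\ln(4/(q\Lambda))}{q\Lambda}\le\frac4q.$$
Propose the union of the inner and outer sets, and handle a new item $\alpha$ as follows.

- If at least $q\,w(\alpha)n/2$ of its supporters lie in $S$, it meets the inner promise, because $qn/2\ge q\Lambda|S|$. Pass it to the inner stabilizer.
- Otherwise, add it to $A$. This enlarges $S$ by at least $q\,w(\alpha)n/2$. Restart the inner stabilizer.

After at most $\lceil1/q\rceil$ additions, $|S|\ge\gamma n$. At that point,
$$|S|\ge\max\{\gamma,\ q\,w(A)/2\}\,n=\gamma\max\{1,w(A)/b\}\,n,$$
so $A$ meets the outer promise. Pass it on and begin a new bundle.

By (5), the number of bundles begun is at most $L^{2a}\exp(O(\log^4(8\Lambda)))=O(L^{2a}/q)$. By (4), each takes $(L/q)^{O(1)}$ rounds. Hence, for $c_1=2c_0+4$,
$$R(q,c_1,L)\le(L/q)^{O(1)}.\tag{6}$$

**Step 4: The factor 10.** For $c\ge10$, apply Lemma 8 with $C=1$, $B=L$, and $x_0=2.3$. The function $ye^x(10-x/0.35)$ is log-concave on $[2.3,2.65]$ and exceeds $10.1$ at both endpoints. Since $ye^x>1$ on this interval, (2) gives
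$$q'\ge q,\qquad c'\ge c+0.1.$$
After at most $10c_1$ nested applications, every helper has $q'>1$ or $c'\ge c_1$. In the latter case, (6) applies. Each application multiplies the bound by at most $(3L/q)^a$, so $R(q,10,L)\le(L/q)^{O(1)}$.

**Step 5: Monotone utilities.** If $k<10$, there are no 10-objections. Otherwise, set $q=10/k$. Treat each objection $A$ as an item with cost $w(A)$ and utilities $u_i(A)$, and publish the union of the items held by the stabilizer. This union costs at most $k$.

By monotonicity, an agent who strictly prefers $A$ to the union also strictly prefers it to the stabilizer's set. Every 10-objection therefore meets the promise, which proves the bound on rounds.

For the running time, note that Step 2 is used only with parameter $\gamma$. Its recursion has depth $O(\log\log k)$ and at most $k^{O(1)}$ layers at any time. All other recursion has constant depth. Each layer performs a greedy selection from a list of polynomial length. The numerical inequalities have slack, so the logarithms in the parameters can be rounded up to nearby rationals. ∎

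### Proof of Corollary 6

Apply Theorem 5 with unit costs, budget $\xi k$, and $u_i(W)=\max_{\alpha\in W}u_i(\alpha)$. If $W$ is empty, use the default statement on every seat.

Otherwise, group the agents by their favorite statement in $W$, and split each group into as few pieces of size at most $\lceil n/((1-\xi)k)\rceil$ as possible. There are at most $(1-\xi)k+|W|\le k$ pieces. Give each piece a seat, and fill unused seats with the default statement. Every $(10/\xi)$-violation is then a 10-objection for budget $\xi k$. ∎

## B Deferred Proofs: Lower Bounds

Throughout, the statement *$(S,\theta)$* gives utility $\theta$ to its *support* $S$ and zero to all other agents. For a sequence $x$, we write $x|v$ for its prefix of length $v$.

### Proof of Theorem 2

**Labels.** Fix positive integers $m,s,b$ with $sb\le L-2$, and put $g=ms$. Divide the positions $1,\dots,g$ into $s$ consecutive *bands* of $m$ positions. Give each band its own interval of $b$ levels within $\{2,\dots,L-1\}$, with earlier bands receiving higher levels.

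A *label* is a nonincreasing sequence $x=(x_1,\dots,x_v)$, where $1\le v\le g$, whose entries lie in the intervals of their bands. The number of labels of full length $g$ is
$$\Gamma=\binom{m+b-1}{m}^s.$$
Rank these lexicographically from $0$ to $\Gamma-1$. A shorter label receives the rank of its smallest full extension.

There are polynomial-time encodable binary codes with constant rate and constant relative distance [Justesen, 1972]. Encode each label, and replace each bit by the pair 01 or 10. This gives a set $X$ of size $z=O(g\log L)$ and subsets $H_x\subset X$ of size $z/2$ such that
$$|H_x\setminus H_{x'}|\ge\delta z\qquad\text{for }x\ne x',$$
where $\delta>0$ is an absolute constant.

**The gadget.** Put $Q=(m+1)z$. For positions $u<v\le u+m$, create a pool $P_{uv}$ of agents, identified with $X$. The statement with label $x$ of length $v$ has level $x_v$. Its support consists of:

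- the set $H_x$ in each pool $P_{vv'}$ with $v'>v$;
- the set $X\setminus H_{x|u}$ in each pool $P_{uv}$ with $u<v$;
- a set $P_v$ of further agents, common to all labels of length $v$, that brings the size to $Q$.

At most $2m$ pools are involved, so $|P_v|\ge z$. The gadget has $gQ$ agents, since the prefixes of a full label partition it.

Two distinct labels have disjoint supports if one is a prefix of the other, or if their lengths differ by more than $m$. In every other case, their supports share at least $\delta z$ agents.

**The instance.** Let $n=\lfloor kQ/(1+\varepsilon)\rfloor$, so that $Q$ witnesses suffice for a violation. Place
$$r=\lfloor(\varepsilon k+1)(m+1)/\delta\rfloor+1\le\frac{6mk}{\delta k^*}$$
disjoint copies of the gadget among the agents. They fit if $m^2s\le\delta k^*/12$, since then $rgQ\le kQ/2$. Also include a *filler* $(S,1)$ for every set $S$ of $Q$ agents.

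**The critic.** If $Q$ agents have utility zero for the entire slate, the critic returns their filler.

Otherwise, the sum of the support sizes on the slate exceeds the size of their union by at most $kQ-(n-Q+1)\le(\varepsilon k+1)Q$. Each copy containing two overlapping labeled statements contributes at least $\delta z$ to this excess. By the choice of $r$, there is a copy in which the labels on the slate have disjoint supports.

The critic works in that copy. There is at most one label of each length, and of any two labels whose lengths differ by at most $m$, one is a prefix of the other.

*Case 1: some length is missing.* Let $v$ be the least missing length. The shorter labels are the prefixes of one sequence $x$ of length $v-1$. If the slate contains a label $x'$ whose length is greater than $v$ and lies in the band of $v$, return $x'|v$. Otherwise, return $x$ extended by the lowest level of that band.

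In the first alternative, $x'$ extends $x$, because their lengths differ by at most $m$. In both, the returned label extends all shorter labels on the slate and is a prefix of all longer ones in its band. Its support is disjoint from theirs. Labels in later bands and fillers have strictly lower levels. All $Q$ of its supporters therefore witness a violation. Its rank is zero or at most the rank of a label on the slate.

*Case 2: every length is present.* The labels are the prefixes of a full label $x$. Unless $x$ has rank $\Gamma-1$, let $x'$ be its successor, and let $j$ be the first position where they differ. Return $x'|j$.

Its support is disjoint from those of the shorter labels, and all other labels have level at most $x_j<x'_j$. This is again a violation, and its rank is one more than that of $x$.

The largest revealed rank grows by at most one per round. The critic thus succeeds for at least $\Gamma-1$ rounds, whatever the matching.

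**Parameters.** Let $M=\delta k^*/12$ and $s=\lfloor\min\{M,L-2\}/2\rfloor\ge1$.

- If $L-2\ge M$, take $m=1$ and $b=\lfloor(L-2)/s\rfloor$. Then $\log\Gamma=\Omega(k^*\log(2+L/k^*))$.
- Otherwise, take $b=2$ and $m=\lfloor\sqrt{M/s}\rfloor$. Then $\log\Gamma=\Omega(L\log(2+k^*/L))$.

In both cases, $\log\Gamma=\Omega\big(\log\binom{k^*+L}{L}\big)$. ∎

### Proof of Theorem 3

For membership, take the states of Process 1 as the feasible solutions. The objective is the threshold vector, read as a number in base $L$. If the critic outputs a violation, the update gives a better neighbor.

For hardness, we reduce from the canonical PLS-complete problem: given circuits $\pi:\{0,1\}^p\to\{0,1\}^p$ and $V:\{0,1\}^p\to\{0,\dots,2^p-1\}$, find $e$ with $V(\pi(e))\le V(e)$.

Use the preceding construction with
$$\varepsilon=0,\quad m=1,\quad b=2,\quad s=p,\quad L=2p+2,\quad k=\lceil12p/\delta\rceil.$$
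Then $n$ is polynomial in $p$, and ranks are computed by reading labels as binary numbers.

A labeled statement must now carry a certificate $e$ such that $V(e)$ is at least its rank. Fillers are encoded by their supports, and all other strings have utility zero.

The critic acts as before. In Case 1, it reuses the certificate of the label from which it formed its answer, or uses any string if the answer has rank zero. In Case 2, it replaces the certificate $e$ of the full label $x$ by $\pi(e)$.

It can fail only in Case 2, and only if $x$ has rank $2^p-1$ or the new certificate is invalid. Either way, $V(\pi(e))\le\operatorname{rank}(x)\le V(e)$. So $e$ solves the original problem. ∎

### Proof of Theorem 4

Let $\Gamma=\binom{L+h-2}{h}$. Choose a multiple $Q$ of $(4c)^h$ with $Q>8c\ln\Gamma$, and set $n=kQ$. The universe contains $(S,\theta)$ for all sets $S$ of size $cQ$ and all $1\le\theta<L$.

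**The critic.** The critic keeps a nonincreasing counter $x\in\{1,\dots,L-1\}^h$, initially all ones. There are $\Gamma$ such counters. It also keeps sets
$$N=N_0\supset N_1\supset\dots\supset N_{h-1}\supset N_h=\emptyset,\qquad |N_v|=n/(4c)^v\ \text{ for }v<h.$$
Put $D_v=N_{v-1}\setminus N_v$. Since $k\ge(8c)^h$, we have $|D_v|\ge n/(4c)^{h-1}\ge(2h+1)cQ$. Call an agent in $D_v$ *deprived* if her assigned utility is below $x_v$.

If some $D_v$ contains a set $S$ of $cQ$ deprived agents, the critic returns $(S,x_v)$. We say that this statement is *issued for $v$*.

Otherwise, it advances $x$ to its lexicographic successor. If $j$ is the first changed position, it redraws $N_j,\dots,N_{h-1}$ inside $N_{j-1}$ so that every previously issued support $S$ satisfies
$$|S\cap N_j|\le Q/2.\tag{7}$$
It then issues a statement for $j$ as above. We must show that both actions are possible during the first $\Gamma-1$ rounds.

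**Redrawing is possible.** For $j=h$, (7) is trivial. For $j<h$, choose $N_j$ uniformly at random. Each $|S\cap N_j|$ is hypergeometric with mean at most $Q/4$. By Hoeffding's inequality, it exceeds $Q/2$ with probability at most $e^{-Q/(8c)}<1/\Gamma$. A union bound over the issued statements gives a valid choice.

**A violation is available.** Consider the state just before the advance, in which fewer than $hcQ$ agents are deprived. A statement issued for $v$ under counter $x'$ is *current* if $x'|v=x|v$, and *stale* otherwise.

For a stale statement with support $S$, let $u\le v$ be the first position where $x'$ and $x$ differ. Its level is $x'_v\le x'_u<x_u$. The set $N_u$ is empty or was redrawn after the statement was issued, so $|S\cap N_u|\le Q/2$.

Every agent assigned to this statement who lies outside $S\cap N_u$ is deprived. Indeed, she either has utility zero or belongs to some $D_{u'}$ with $u'\le u$, where $x_{u'}\ge x_u$. Each seat has exactly $Q$ agents, so each stale seat has at least $Q/2$ deprived agents. Fewer than $2hcQ$ agents therefore sit on stale seats.

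A current statement issued for $v$ has support in $D_v$. It thus gives agents in $N_{j-1}$ utility at most $x_j$, as does the default statement. After $x_j$ increases, every agent in the new $D_j$ who was not on a stale seat is deprived. There are more than $(2h+1)cQ-2hcQ=cQ$ such agents, as required.

The counter advances at most once per round, so the critic succeeds for $\Gamma-1$ rounds. ∎
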